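# ON CONCEALING THE HORIZON IN A FINITE MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A controller runs a system with states $1,\dots,S$ and finitely many actions. The state-action pair $e=(s,a)$ pays $r_e$, and the next state is drawn from the probability row vector $q_e$. A rule assigns an action to each state. As in Brown [4], steps are numbered backwards from the end, and the policy $\pi=(\cdots,f_2,f_1)$ uses the rule $f_n$ at step $n$.

Blackwell [3] showed that there is a rule $g$ whose repeated use, $g^\infty$, maximizes the $\beta$-discounted return for all $\beta<1$ close enough to 1. By Theorem 4.2 of [4], no policy beats $g^\infty$ in undiscounted return by more than a constant, whatever the initial state and the number of steps. This constant measures the profit to be had from knowing when the process ends. In Brown's two-state example the profit tends to $2/35$, and it is earned by alternating two rules according to the parity of the number of steps left.

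We ask how much of the profit can be removed by concealing the end. Suppose that the last $X$ steps are cancelled without warning, where $X$ is independent of the system and takes values in $\{0,\dots,L\}$. The controller knows the law of $X$, which we identify with the polynomial $P(z)=Ez^X$. If he starts at step $n$ in state $s$, and $e_m$ is the pair at step $m$, his expected return is

$$v_n(s,\pi,P)=E\sum_{m=1}^n \Pr(X<m)\,r_{e_m}.$$

Put

$$C(P)=\sup_{n,s,\pi}\,[v_n(s,\pi,P)-v_n(s,g^\infty,P)],\qquad C_L=\inf_{\deg P\le L}C(P).$$

Thus $C_0$ is the best constant in Brown's theorem, and $C_L$ is what remains after the best concealment within $L$ steps.

The behavior of $C_L$ can be read from finitely many rational functions. Let $Q$ and $R$ be the transition matrix and return vector of $g$, let $V_z=(I-zQ)^{-1}R$, and for $e=(s,a)$ let

$$G_e(z)=\frac{z}{1-z}\,[V_z(s)-r_e-z\,q_eV_z].$$

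These functions do not depend on the choice of $g$. Call $\beta>0$ *critical* if some $G_e\not\equiv0$ vanishes at $\beta$ and has no pole in $(0,\beta]$. There are finitely many critical numbers, and they may exceed 1. With no assumption on chain structure or periodicity, exactly one of three things happens.

(i) *There is no critical number.* Then $C_L=0$ for all large $L$ (Theorem 3.2), so a bounded amount of concealment makes $g^\infty$ exactly optimal. In Brown's example it is enough to cancel the last step with probability $1/3$.

(ii) *There are critical numbers, but 1 is not among them.* Let $\beta_-$ be the largest below 1 and $\beta_+$ the smallest above 1. Then (Theorem 4.3)

$$C_L=e^{-\lambda L+o(L)},\qquad \frac1\lambda=\frac1{|\log\beta_-|}+\frac1{\log\beta_+},$$

where a term is omitted if the corresponding number does not exist.

(iii) *The number 1 is critical.* Then, for large $L$, $C_L$ lies between two positive multiples of $L^{-\kappa}$, for an explicit positive integer $\kappa$ (Theorem 5.3).

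In particular $C_L=O(1/L)$ always. For fixed transition probabilities and almost all returns, $C_L^{1/L}$ converges to the Blackwell discount factor of Grand-Clément and Petrik [7] (Corollary 4.4). The last section treats case (iii) under a communication hypothesis, which holds whenever $Q$ is irreducible. There

$$C_L\sim\Gamma\,\kappa!\,4^{\kappa-1}L^{-\kappa},$$

where $\Gamma$ is the value of a linear program. Without that hypothesis we do not determine whether $L^\kappa C_L$ converges.

For a known horizon, Brown's study was continued by Bather [2] and by Schweitzer and Federgruen [13]. Denardo and Miller [6] showed that the advantage of any one strategy over $g^\infty$ disappears when it is averaged over horizons. Their competing strategy is fixed in advance, whereas ours is tailored to the law of the horizon. Optimality equations and turnpike results for a given random horizon are found in [8] and [9]. Chatterjee and Doyen [5] let an adversary choose a law with given mean so as to minimize the return. The zeros of the $G_e$ in $(0,1)$ underlie work on Blackwell thresholds [1], [7], and their orders at 1 correspond to Veinott's sensitive discount criteria [14]. We know of no earlier work in which a bounded law is chosen to minimize the advantage of nonstationary policies.

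## 2. Preliminaries.

A *law* is a polynomial with nonnegative coefficients summing to 1. We write $x^-=\max(-x,0)$. For a series $A=\sum A_nz^n$ put

$$\|A\|=\sum|A_n|,\qquad N(A)=\sum A_n^-,\qquad \nabla A=(1-z)A.$$

For power series, $\|AB\|\le\|A\|\,\|B\|$ and $|A_n|\le\|\nabla A\|$. If $B$ has nonnegative summable coefficients, then $N(AB)\le N(A)B(1)$. The uniform law $Y_\ell=(1+z+\cdots+z^{\ell-1})/\ell$ has $\|\nabla Y_\ell\|=2/\ell$.

We call $v_n(s,\pi,P)-v_n(s,g^\infty,P)$ the *advantage* of $\pi$. By backward induction, $C(P)$ is unchanged if we allow randomized or history-dependent policies, or a random initial state.

LEMMA 2.1. *Let $P$ be a law, and let $d_n(e)$ be the coefficient of $z^n$ in $G_eP$.*

(a) *The advantage of a policy started at step $n$ is $-E\sum_{m=1}^n d_m(e_m)$.*

(b) $\sup_{n,e}d_n(e)^-\le C(P)\le\sum_eN(G_eP)$.

(c) *$C(PP')\le C(P)$ for every law $P'$.*

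PROOF. Let $u_n=\sum_{j=0}^{n-1}Q^jR$, with $u_n=0$ for $n\le0$. Then $\sum u_nz^n=zV_z/(1-z)$, so

$$G_e(z)=\sum_{n\ge1}[u_n(s)-r_e-q_eu_{n-1}]z^n.$$

The return vector of $g^\infty$ is $U_n=Eu_{n-X}$. Hence

$$d_m(e)=U_m(s)-\Pr(X<m)\,r_e-q_eU_{m-1},$$

and (a) follows by telescoping.

The upper bound in (b) is immediate from (a). Since $G_e\equiv0$ for the pairs used by $g$, using $e$ at step $n$ and $g$ afterwards has advantage $-d_n(e)$. This gives the lower bound.

The advantage under $PP'$ is an average over $j$ of the numbers $-E\sum_{m=j+1}^nd_{m-j}(e_m)$. Each is zero or, after renumbering the steps, an advantage under $P$. This proves (c). ∎

REMARK. When $Q$ is irreducible, the rates in (i)–(iii) are unchanged if only long runs are considered. Let $\mu$ be the stationary distribution of $Q$ and $\Delta_n$ the vector of maximal advantages from step $n$. Then $\Delta_{n+1}\ge Q\Delta_n\ge0$. So $\mu\Delta_n$ increases to a limit lying between $C(P)\min_s\mu(s)$ and $C(P)$. Brown's $2/35$ is this limit for $P=1$.

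LEMMA 2.2. *Let $B$ be a real polynomial.*

(a) *If $B>0$ on $(0,\infty)$, then $(1+z)^MB$ has nonnegative coefficients for all large $M$.*

(b) *If $B>0$ on $[x,y]$, where $x<y$, then for all large $M$ we have $B=\sum_{i=0}^Mc_i(z-x)^i(y-z)^{M-i}$ with every $c_i\ge0$.*

Part (a) is Pólya's theorem [10], applied after a power of $z$ has been removed from $B$. Part (b) is due to Bernstein; see [11].

DEFINITION. A real rational function $G$ is *admissible* if it has no pole in $|z|<1$. Its least positive pole is denoted by $\rho(G)$, with $\rho(G)=\infty$ if there is none. A law $H$ *clears* $G$ if all finite poles of $HG$ are positive real numbers.

A law is positive on $(0,\infty)$, so $HG$ and $G$ have the same zeros, poles and signs there.

LEMMA 2.3. *Any finite family of admissible functions is cleared by a single law.*

PROOF. Let $B$ be the monic polynomial whose zeros are the poles of the family lying outside $(0,\infty)$, each taken with its greatest multiplicity. Then $B$ is real and is positive on $(0,\infty)$. For large $M$, a constant multiple of $(1+z)^MB$ is the required law. ∎

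Each $G_e$ is admissible. The discounted optimality equation gives $G_e(\beta)\ge0$ for $\beta<1$ close to 1. Consequently

$$\text{each } G_e\not\equiv0 \text{ is positive on some interval } (1-\eta,1).\tag{2.1}$$

## 3. Exact optimality of a stationary policy and two examples.

LEMMA 3.1. *Let $A$ be admissible, with all its finite poles positive, and put $\rho=\rho(A)$. Let $J$ be either $(0,\infty)$ or an interval $[x,\infty)$ with $0<x<1$. If $A>0$ on $J\cap(0,\rho)$, then $A=B+T$, where $B$ is a polynomial positive on $J$ and $T$ is a power series with nonnegative coefficients.*

PROOF. If $\rho=\infty$, then $A$ is a polynomial and we take $T=0$.

Otherwise $A(z)\to+\infty$ as $z\uparrow\rho$, and $\rho$ is the only pole of least modulus. By partial fractions the $n$th coefficient of $A$ is asymptotic to $cn^j\rho^{-n}$ for some $c>0$ and $j\ge0$. Let the coefficients be positive from index $m_0$ on, and let $B_m$ be the partial sum of degree $m$. For $m\ge m_0$ the $B_m$ increase on $(0,\infty)$. They tend to $A$ on $(0,\rho)$ and to $+\infty$ on $[\rho,\infty)$. So the increasing open sets $\{z>0:B_m(z)>0\}$ cover $J$.

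The first of these sets contains all large $z$. If $J=(0,\infty)$ it also contains all small $z$, because $B_{m_0}$ and $A$ have the same lowest term. The rest of $J$ is compact, so some $B_m$ is positive throughout $J$. Take $B=B_m$. ∎

THEOREM 3.2. *If there is no critical number, then $C_L=0$ for all large $L$.*

PROOF. Let $H$ clear all the $G_e$. By (2.1) and the hypothesis, each $G_e\not\equiv0$ is positive on $(0,\rho(G_e))$. Write $HG_e=B_e+T_e$ by 3.1, with $B_e>0$ on $(0,\infty)$. By 2.2(a), for large $M$ the law $P=2^{-M}(1+z)^MH$ makes all coefficients of every $G_eP$ nonnegative. Then $C(P)=0$ by 2.1(b). ∎

EXAMPLE 1. In Brown's example,

$$Q=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix},\qquad R=\begin{pmatrix}6/5\\0\end{pmatrix}.$$

The only alternative is a pair $e$ at state 1 with $r_e=1$ and $q_e=(1/2,1/2)$. We have $V_z(1)-V_z(2)=12/(10+5z)$, and so $G_e(z)=2z/(10+5z)$. For $P=(2+z)/3$ this gives $G_eP=2z/15$. Hence $C_1=0$.

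EXAMPLE 2. At a home state the controller may wait, for a return of 0, or begin a tour. The tour pays $r_0,\dots,r_j$ in successive steps, offers no choices, and ends at home. If $\sum r_i\beta^i<0$ for $\beta$ just below 1, then $g$ waits, and the pair that begins the tour has

$$G_e(z)=-\frac z{1-z}\sum r_iz^i.$$

Theorem 4.3 gives the following rates.

| Returns of the tour | $G_e(z)$ | Critical numbers | $\lim C_L^{1/L}$ |
|---|---|---|---|
| $1,-2$ | $z(2z-1)/(1-z)$ | $1/2$ | $1/2$ |
| $-2,3,-1$ | $z(2-z)$ | $2$ | $1/2$ |
| $2,-7,7,-2$ | $z(2z-1)(2-z)$ | $1/2,\ 2$ | $1/\sqrt2$ |

In the second line, waiting is strictly better for every discount factor below 1. Even so, no bounded concealment makes it optimal.

## 4. Exponential decay of the advantage.

For $0\le x<1<y\le\infty$ define $\lambda(x,y)$ by

$$\frac1{\lambda(x,y)}=\frac1{|\log x|}+\frac1{\log y},$$

with $1/\infty=0$. We put $\beta_-=0$ if there is no critical number below 1, and $\beta_+=\infty$ if there is none above 1.

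The upper bound uses a truncated difference of two negative binomial variables. It is stated for a general family of functions because it will be needed again in Sections 5 and 6.

LEMMA 4.1. *Let $0<x<1<y<\infty$. Let $\mathcal G$ be a finite family of admissible functions, cleared by $H$, such that each $G\in\mathcal G$ is positive on $[x,y]\cap(0,\rho(G))$. If $0<\lambda'<\lambda(x,y)$, then for every large $L$ there is a law $P$ of degree at most $L$ with*

$$N(GHP)\le e^{-\lambda'L}\qquad(G\in\mathcal G).$$

PROOF. We first write each $HG$ as $BA+T$, where $B$ is a polynomial positive on $[x,y]$, the series $A$ and $T$ have nonnegative coefficients, and $A(1)<\infty$. If $\rho(G)\le y$, use 3.1 and take $A=1$. If $\rho(G)>y$, take $T=0$ and $A=\prod(1-z/\rho_i)^{-1}$, where $\rho_i$ runs over the poles of $HG$ with multiplicity. In both cases

$$N(GHP)\le A(1)\,N(BP).$$

Choose $M$ so that 2.2(b) holds for all these $B$. In the annulus $x<|z|<y$, both $(z-x)^{-1}$ and $(y-z)^{-1}$ have nonnegative Laurent coefficients. The same is therefore true of

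$$\Lambda(z)=(z-x)^{-M}(y-z)^{-M}\quad\text{and}\quad B\Lambda=\sum_ic_i(z-x)^{i-M}(y-z)^{-i}.$$

Take $x<x_1<1<y_1<y$ with $\lambda_1=\lambda(x_1,y_1)>\lambda'$. Put $m=\lfloor\lambda_1L/|\log x_1|\rfloor$, so that $L-m\ge\lambda_1L/\log y_1$. Let $\Lambda_0$ consist of the terms of $\Lambda$ with exponents from $-m$ to $L-m$. Then

$$\|\Lambda-\Lambda_0\|\le x_1^{m+1}\Lambda(x_1)+y_1^{m-L}\Lambda(y_1)=O(e^{-\lambda_1L}).$$

In particular $\Lambda_0(1)\to\Lambda(1)>0$. The law $P=z^m\Lambda_0/\Lambda_0(1)$ has degree at most $L$, and

$$N(BP)\le\|B\|\,\|\Lambda-\Lambda_0\|/\Lambda_0(1)=O(e^{-\lambda_1L}).\qquad∎$$

LEMMA 4.2. *Let $\beta$ be critical.*

(a) *If $\beta<1$, then for each $x<\beta$ close enough to $\beta$ there is a $K$ such that $P(x)\le K\,C(P)$ for all laws $P$.*

(b) *If $\beta>1$, then for each $y>\beta$ close enough to $\beta$ there is a $K$ such that $y^{-L}P(y)\le K\,C(P)$ for all $L$ and all laws $P$ of degree at most $L$.*

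PROOF. Choose $G=G_e\not\equiv0$ with $G(\beta)=0$ and $\beta<\rho(G)$. Write $C=C(P)$. By 2.1(b), the coefficients $d_n$ of $GP$ are at least $-C$.

*Case* (a). Take $x\in(0,\beta)$ with $G(x)\ne0$. Since $\sum d_n\beta^n=0$,

$$|G(x)|P(x)\le\sum|d_n|\beta^n=2\sum d_n^-\beta^n\le\frac{2C}{1-\beta}.$$

*Case* (b). Take $\beta<y<w<\rho(G)$ with $G(y)\ne0$, and let $H$ clear $G$. The power series of $HG$ then converges absolutely at $w$. Write $HGP=\sum c_nz^n$. Since $H$ is a law, $c_n\ge-C$.

Put $D=y^{-L}P(y)$. The function $z^{-L}P(z)$ is nonincreasing on $(0,\infty)$, so

$$\sum|c_n|w^{n-L}\le K_1w^{-L}P(w)\le K_1D,$$

where $K_1$ does not depend on $P$ or $L$. Therefore, for each integer $j\ge0$,

$$\sum_{n>L+j}|c_n|z^{n-L}\le K_1D\,(z/w)^j\qquad(0<z<w).\tag{4.1}$$

Now use $\sum c_n\beta^n=0$, and split the sum at $n=L+j$. This gives

$$\sum|c_n|\beta^{n-L}=2\sum c_n^-\beta^{n-L}\le\frac{2\beta^{j+1}}{\beta-1}\,C+2K_1D\,(\beta/w)^j.$$

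For $n\le L+j$ we have $y^{n-L}\le(y/\beta)^j\beta^{n-L}$. Applying (4.1) to the remaining terms, we obtain

$$|H(y)G(y)|\,D\le\sum|c_n|y^{n-L}\le\frac{2\beta y^j}{\beta-1}\,C+3K_1(y/w)^jD.$$

Fix $j$ so large that $3K_1(y/w)^j\le\frac12|H(y)G(y)|$, and move the last term to the left side. ∎

THEOREM 4.3. *If there are critical numbers and 1 is not one of them, then*

$$\lim_{L\to\infty}L^{-1}\log C_L=-\lambda(\beta_-,\beta_+).$$

PROOF. By (2.1), each $G_e\not\equiv0$ is positive between $\beta_-$ and $\min(\beta_+,\rho(G_e))$. So 4.1 applies to these functions whenever $\beta_-<x<1<y<\beta_+$. Together with 2.1(b), it gives $C_{L+\deg H}=O(e^{-\lambda'L})$. Here $\lambda'$ may be taken arbitrarily close to $\lambda(\beta_-,\beta_+)$, which proves the upper bound.

For the lower bound, suppose first that $\beta_->0$ and $\beta_+<\infty$. Take $x<\beta_-$ and $y>\beta_+$ as in 4.2, and put $\lambda=\lambda(x,y)$. For $0\le j\le L$, either $j\le\lambda L/|\log x|$ or $L-j\le\lambda L/\log y$. Hence $x^j+y^{j-L}\ge e^{-\lambda L}$. Averaging with respect to any law $P$ of degree at most $L$ gives

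$$e^{-\lambda L}\le P(x)+y^{-L}P(y)\le K\,C(P),$$

with $K$ independent of $P$ and $L$. Let $L\to\infty$, and then let $x\uparrow\beta_-$ and $y\downarrow\beta_+$.

If $\beta_+=\infty$, use 4.2(a) and $P(x)\ge x^L$ instead. If $\beta_-=0$, use 4.2(b) and $P(y)\ge1$. ∎

The *Blackwell discount factor* [7] is the least $\beta_0\in[0,1)$ such that, for every $\beta\in(\beta_0,1)$, the $\beta$-optimal rules are exactly those which are optimal for all discount factors near 1.

COROLLARY 4.4. *If every $G_e\not\equiv0$ has a pole at 1, then $C_L^{1/L}$ converges to the Blackwell discount factor. For fixed transition probabilities, the hypothesis holds for all return vectors $(r_e)$ outside finitely many hyperplanes.*

PROOF. Under the hypothesis all critical numbers are below 1. So $C_L^{1/L}\to\beta_-$ by 3.2 and 4.3.

For positive $\beta\in[\beta_-,1)$ we have $G_e(\beta)\ge0$ for all $e$, so $V_\beta$ solves the discounted optimality equation. A rule is then $\beta$-optimal if and only if $G_e(\beta)=0$ for each of its pairs. The set of such rules is constant on $(\beta_-,1)$, and it is strictly larger at $\beta_-$ if $\beta_->0$. Thus $\beta_-$ is the Blackwell discount factor.

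Finally, suppose that $e=(s,a)$ with $a\ne g(s)$, and that $G_e$ has no pole at 1. Then $r_e$ equals the constant term in the Laurent expansion of $V_z(s)-zq_eV_z$ about 1. That term is a linear form in the returns of the pairs used by $g$. So each choice of $g$ and $e$ excludes at most a hyperplane. ∎

## 5. Polynomial decay of the advantage.

In this section and the next, except in Corollary 5.4, we assume that 1 is critical. We fix a law $H$ that clears all the $G_e$.

By (2.1), each $G_e\not\equiv0$ is asymptotic to $\gamma_e(1-z)^{k_e}$ as $z\to1$, where $k_e$ is an integer and $\gamma_e>0$. Put $k_e=\infty$ if $G_e\equiv0$.

DEFINITION. The pair $e$ is *tied* if $k_e\ge1$. A *circulation* is a probability distribution $\nu$ on the tied pairs such that

$$\sum_a\nu(s,a)=\sum_e\nu(e)q_e(s)\quad\text{for all } s.$$

A tied pair is *recurrent* if some circulation gives it positive mass, and *transient* otherwise. Let $\kappa$ be the least of the numbers $k_e$ for $e$ recurrent and $k_e+1$ for $e$ transient.

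Circulations exist because the pairs used by $g$ are tied. Since 1 is critical, $1\le\kappa<\infty$.

If $j$ is an integer with $0\le j\le k_e$, then

$$HG_e=\gamma_{e,j}(1-z)^j+(1-z)^{j+1}F_{e,j},\qquad\|F_{e,j}\|<\infty,\tag{5.1}$$

where $\gamma_{e,j}=\gamma_e$ if $j=k_e$ and $\gamma_{e,j}=0$ otherwise. The norm is finite because $F_{e,j}$ is rational and has no pole in $|z|\le1$.

The next lemma rests on the usual duality for the average return linear program.

LEMMA 5.1. *Let numbers $b_e\ge0$ be given for the tied pairs, and let $\bar b$ be the maximum of $\sum\nu(e)b_e$ over circulations. There is a constant $K_0$ such that, for every law $P$ and every nonnegative summable sequence $(\epsilon_n)_{n\ge1}$,*

$$\begin{aligned}C(P)\le{}&\bar b\sum_n\epsilon_n+2K_0\sum_n|\epsilon_{n+1}-\epsilon_n|\\&+\sum_{e\ \mathrm{tied}}\sum_n(d_n(e)+b_e\epsilon_n)^-+\sum_{e\ \mathrm{untied}}\sum_n(d_n(e)-K_0\epsilon_n)^-.\end{aligned}$$

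PROOF. By linear programming duality there is a vector $h$ with

$$b_e\le\bar b+h(s)-q_eh$$

for all tied $e=(s,a)$. Put $K_0=2\max_s|h(s)|$, and define $b_e=-K_0$ for untied $e$. The inequality then holds for every pair. Hence

$$-d_m(e)\le\epsilon_m[\bar b+h(s)-q_eh]+(d_m(e)+b_e\epsilon_m)^-.$$

Insert this in 2.1(a). If $s_m$ is the state at step $m$, and $s_0$ the final state, the terms involving $h$ contribute

$$\sum_{m=1}^n\epsilon_m[Eh(s_m)-Eh(s_{m-1})].$$

No $\epsilon_m$ exceeds $\sum_j|\epsilon_{j+1}-\epsilon_j|$. So summation by parts bounds this contribution by $3\max_s|h(s)|\sum_j|\epsilon_{j+1}-\epsilon_j|$. ∎

We also need a discrete form of a classical extremal property of Chebyshev polynomials. The laws constructed in the proof are discrete versions of the perfect B-splines of [12].

LEMMA 5.2. *Let $j\ge1$. Every law $P$ of degree at most $L$ satisfies*

$$\|\nabla^jP\|\ge j!\,2^{2j-1}(L+j)^{-j}.$$

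*There are laws of degree at most $L$ for which $\|\nabla^jP\|\sim j!\,2^{2j-1}L^{-j}$ as $L\to\infty$.*

PROOF. If $P$ is any polynomial, $\nabla^jP=\sum t_nz^n$, and $T$ is monic of degree $j$, then

$$\sum t_nT(n)=(-1)^jj!\,P(1).\tag{5.2}$$

The monic Chebyshev polynomial of degree $j$ for $[0,L+j]$ is bounded there by $2^{1-2j}(L+j)^j$. This gives the inequality.

For $0\le i\le j$ put $\xi_i=\sin^2(i\pi/2j)$ and $n_i=\lfloor L\xi_i\rfloor$. The $n_i$ are distinct for large $L$. Define

$$D(z)=(-1)^jj!\sum_{i=0}^j\frac{z^{n_i}}{\prod_{l\ne i}(n_i-n_l)}.$$

A divided difference of order $j$ vanishes on polynomials of lower degree and equals 1 on monic polynomials of degree $j$. So $D=\nabla^jP$ for some polynomial $P$, and $P(1)=1$ by (5.2).

Multiplying a nonzero polynomial by $1-z$ adds at least one sign change to its coefficients, as in the proof of Descartes' rule. Since $D$ has only $j+1$ terms, $P$ has no sign change and is a law.

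At $\xi_i$ the monic Chebyshev polynomial for $[0,1]$ takes the value $(-1)^{j-i}2^{1-2j}$. Its divided difference at these points is 1, so

$$\sum_i\prod_{l\ne i}|\xi_i-\xi_l|^{-1}=2^{2j-1}.$$

Hence $\|D\|\sim j!\,2^{2j-1}L^{-j}$. ∎

For the lower bounds we smooth an arbitrary law $P$ of degree at most $L$. Fix $\delta>0$ and put $\hat P=P\,Y_{\lceil\delta L\rceil}^{\kappa+1}$. Then, using 2.1(c),

$$C(P)\ge C(H\hat P),\qquad\deg\hat P\le(1+(\kappa+1)\delta)L,\qquad\|\nabla^{\kappa+1}\hat P\|\le\Big(\frac2{\delta L}\Big)^{\kappa+1}.\tag{5.3}$$

Constants below may depend on the process and on $\delta$, but not on $P$ or $L$.

THEOREM 5.3. *If 1 is critical, there are positive constants $c$ and $K$ such that $cL^{-\kappa}\le C_L\le KL^{-\kappa}$ for all large $L$.*

PROOF. *Upper bound.* In 5.1 take $b_e=1$ for transient pairs and $b_e=0$ for recurrent pairs. Then $\bar b=0$.

Let $\mathcal G$ consist of the functions $G_e$ and $G_e\pm K_0G_{e'}$, with $e$ untied and $e'$ transient. All are cleared by $H$. Since $k_e\le0<k_{e'}$, each member of $\mathcal G$ is either regular and positive at 1, or tends to $+\infty$ as $z\uparrow1$. So 4.1 applies with $x$ and $y$ near 1. It gives a law $P_1$ of degree at most $\sqrt L$ for which every $N(GHP_1)$ is exponentially small in $\sqrt L$. Put

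$$P=HP_1Y_\ell^\kappa,\qquad\ell=\lfloor L/(2\kappa)\rfloor.$$

This law has degree at most $L$ when $L$ is large.

By (5.1), $\|G_eP\|=O(L^{-\kappa})$ for recurrent $e$, and $\|\nabla(G_eP)\|=O(L^{-\kappa})$ for transient $e$. Let $\epsilon_n$ be the largest $|d_n(e)|$ over transient $e$, or 0 if there is no transient pair. This sequence is summable, again by (5.1).

Consider the four terms in 5.1. The first vanishes. The second is $O(L^{-\kappa})$, by the bound for transient pairs. In the third, transient pairs contribute nothing and recurrent pairs contribute $O(L^{-\kappa})$. In the fourth, $d_n(e)-K_0\epsilon_n$ is the $n$th coefficient of $GP$ for some $G\in\mathcal G$. Since $N(GP)\le N(GHP_1)$, that term is $o(L^{-\kappa})$. Thus $C(P)=O(L^{-\kappa})$.

*Lower bound.* Let $P$ be any law of degree at most $L$. Form $\hat P$ with $\delta=1$, let $d_n(e)$ refer to the law $H\hat P$, and write $\nabla^{\kappa-1}\hat P=\sum\alpha_nz^n$. Only $O(L)$ of the $\alpha_n$ are nonzero. If $\kappa=1$, their sum is 1. If $\kappa\ge2$, their sum is 0, and by 5.2 the sum of their absolute values is at least a positive multiple of $L^{1-\kappa}$. So there is a $c_1>0$ with

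$$\max_n\alpha_n\ge c_1L^{-\kappa},\qquad\text{and}\qquad\min_n\alpha_n\le-c_1L^{-\kappa}\ \text{ if }\kappa\ge2.\tag{5.4}$$

Suppose that $\kappa=k_e+1$ for a transient $e$. Then $\kappa\ge2$. By (5.1) and (5.3),

$$|d_n(e)-\gamma_e\alpha_n|\le\|F_{e,\kappa-1}\|\,\|\nabla^{\kappa+1}\hat P\|=O(L^{-\kappa-1}).$$

The lower bound follows from (5.4) and 2.1(b).

Otherwise $\kappa=k_e$ for a recurrent $e$. Take a circulation $\nu$ with $\nu(e)>0$. Every pair $e'$ in its support is recurrent, so $k_{e'}\ge\kappa$. Also $\gamma_\nu=\sum\nu(e')\gamma_{e',\kappa}>0$.

Let $\alpha_m$ be maximal, and start at a step $n$ exceeding the degree of $\nabla^{\kappa-1}\hat P$. Draw the initial state from the state marginal of $\nu$. At steps $n,\dots,m+1$ choose actions with the conditional probabilities given by $\nu$, and afterwards use $g$. At each of the steps $n,\dots,m+1$ the pair has distribution $\nu$. By 2.1(a), (5.1) and (5.3), the advantage is

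$$-\gamma_\nu\sum_{j=m+1}^n(\alpha_j-\alpha_{j-1})+O(L^{-\kappa-1})=\gamma_\nu\alpha_m+O(L^{-\kappa-1}).$$

Now (5.4) completes the proof. ∎

COROLLARY 5.4. *For every finite process, $C_L=O(1/L)$. There is a law under which some stationary policy is optimal from every state and step if and only if there is no critical number.*

PROOF. The first assertion follows from 3.2, 4.3 and 5.3. Sufficiency in the second was shown in the proof of 3.2.

Conversely, let $f^\infty$ be optimal under $P$. The proof of 2.1 did not use the optimality of $g$. So the functions $G_e^f$, formed with $f$ in place of $g$, are such that $G_e^fP$ has nonnegative coefficients. They are therefore nonnegative on $(0,1)$, and $f$ is $\beta$-optimal for every $\beta\in(0,1)$. We may thus take $g=f$, and then $C_L=0$ for $L\ge\deg P$. By 4.3 and 5.3 there is no critical number. ∎

## 6. The constant in a special case.

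We now assume also that every state can be reached from every other, with positive probability, by the use of tied pairs alone. This holds if $Q$ is irreducible, and in particular if all transition probabilities are positive, as in Section 5 of [4].

Choosing uniformly among the tied actions at each state then gives an irreducible chain. Its stationary distribution yields a circulation with positive mass on every tied pair. So all tied pairs are recurrent, and $\kappa$ is the least positive $k_e$. Put

$$b_e=\gamma_{e,\kappa}\quad(e\text{ tied}),\qquad\Gamma=\max_\nu\sum_e\nu(e)b_e>0,$$

the maximum being over circulations.

THEOREM 6.1. *If 1 is critical and the states communicate through tied pairs, then*

$$\lim_{L\to\infty}L^\kappa C_L=\Gamma\,\kappa!\,4^{\kappa-1}.$$

PROOF. *Upper bound.* Let $K_0$ be the constant of 5.1 for these $b_e$. As in the proof of 5.3, apply 4.1 to the functions $G_e\pm K_0(1-z)^\kappa$ with $e$ untied. This gives a law $P_1$ of degree at most $\sqrt L$. Let $P_2$ be the law constructed in 5.2 for $j=\kappa$, with $\lfloor L-3\sqrt L\rfloor$ in place of $L$. Put

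$$P=HP_1P_2Y_\ell,\qquad\ell=\lfloor\sqrt L\rfloor.$$

For large $L$ its degree is at most $L$. Moreover

$$\|\nabla^\kappa P\|\le(1+o(1))\,\kappa!\,2^{2\kappa-1}L^{-\kappa},\qquad\|\nabla^{\kappa+1}(P_2Y_\ell)\|=O(L^{-\kappa-1/2}).$$

Write $\nabla^\kappa P=\sum t_nz^n$, and take $\epsilon_n=t_n^-$ in 5.1. Since $\sum t_n=0$, the first term there is at most $\frac12\Gamma\|\nabla^\kappa P\|$. The second is $O(L^{-\kappa-1/2})$.

For tied $e$, (5.1) and $H(1)=1$ show that $H[G_e-b_e(1-z)^\kappa]$ is $(1-z)^{\kappa+1}$ times a series of finite norm. Hence

$$\sum_n(d_n(e)+b_e\epsilon_n)^-\le\sum_n|d_n(e)-b_et_n|=O(L^{-\kappa-1/2}),$$

which bounds the third term. The fourth is exponentially small in $\sqrt L$, by the choice of $P_1$ and because $\epsilon_n\le|t_n|$. Thus $\limsup L^\kappa C_L\le\Gamma\,\kappa!\,4^{\kappa-1}$.

*Lower bound.* Let $\nu$ attain $\Gamma$, and let $W$ be the set of states to which it gives positive mass. Define a randomized rule $\varphi$ as follows. On $W$ it uses the conditional probabilities of $\nu$, and elsewhere it chooses uniformly among the tied actions.

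Under $\varphi$ the set $W$ is closed and can be reached from every state, so it contains all the ergodic classes. Each class determines a circulation, and $\nu$ is a mixture of these with positive weights. By the maximality of $\nu$, the mean of $b$ in each class is $\Gamma$. As the chain is finite, the expected sum of $b_{e_m}$ over $\ell$ consecutive steps of $\varphi$ is $\ell\Gamma+O(1)$, uniformly in $\ell$ and the initial state.

Let $P$ be any law of degree at most $L$. Fix $\delta>0$, form $\hat P$, and let $d_n(e)$ refer to $H\hat P$. Now write $\nabla^\kappa\hat P=\sum t_nz^n$. Divide the steps $1,2,\dots$ into consecutive blocks of length $\ell=\lfloor\sqrt L\rfloor$. Let $\bar t_n$ be the value of $t$ at the lowest-numbered step of the block containing $n$. By (5.3),

$$|t_0|+\sum_{n\ge1}|t_n-\bar t_n|\le\ell\,\|\nabla^{\kappa+1}\hat P\|=O(L^{-\kappa-1/2}).$$

With (5.1) this gives, for every tied $e$,

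$$\sum_{n\ge1}|d_n(e)-b_e\bar t_n|=O(L^{-\kappa-1/2}).$$

Start above all the blocks on which $\bar t\ne0$. Use $\varphi$ on the blocks where $\bar t<0$, and $g$ on the others. Only tied pairs occur, and those used by $g$ have $b_e=0$. By 2.1(a), the advantage is at least

$$(\Gamma-O(1/\ell))\sum_{n\ge1}\bar t_n^{\,-}-O(L^{-\kappa-1/2})\ \ge\ \tfrac12(\Gamma-O(1/\ell))\,\|\nabla^\kappa\hat P\|-O(L^{-\kappa-1/2}).$$

These estimates are uniform in $P$. By 5.2 and (5.3),

$$\liminf_{L\to\infty}L^\kappa C_L\ge\Gamma\,\kappa!\,4^{\kappa-1}(1+(\kappa+1)\delta)^{-\kappa}.$$

Let $\delta\downarrow0$. ∎

Every positive integer $k$ occurs as an exponent. In Example 2 take $r_i=(-1)^{i+1}\binom{k+1}{i}$ for $0\le i\le k+1$. Then $G_e=z(1-z)^k$, all pairs are tied, and a tour can be begun once in every $k+2$ steps. So $\kappa=k$, $\Gamma=1/(k+2)$, and

$$C_L\sim\frac{k!\,4^{k-1}}{(k+2)L^k}.$$
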